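\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{The hexagonal lattice minimizes Gaussian wiretap leakage of every order among planar lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universally optimal codes were recently shown by M.~Pathegama and A.~Barg to minimize R\'enyi leakage of order $2$ on symmetric and erasure wiretap channels with a noiseless main channel. They asked about Shannon leakage, about other orders, and about lattices on Gaussian channels. We answer these questions for lattices in dimension two. Among planar lattices of a given volume, and at every noise level, the hexagonal lattice minimizes every $f$-divergence measure of leakage on the mod-lattice Gaussian wiretap channel. It is the unique minimizer of Shannon information, of $\alpha$-mutual information for each $\alpha\in(0,\infty]$, and of total variation. In geometric terms, the heat kernel of the hexagonal torus is majorized by that of every flat torus of the same area. The inequalities of Montgomery and of B\'etermin, Faulhuber, and Steinerberger are the two extreme cases. The corresponding statement for $E_8$ is false.
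\end{abstract}

\section{Introduction}

In the wiretap problem \cite{wyner}, Alice sends a message $M$ to Bob, and Eve receives a noisy version $Z$ of the transmitted signal. When the noise is Gaussian, Wyner's coset coding is implemented with a lattice $\Lambda\subset\R^d$: the message selects a coset of $\Lambda$, and Alice transmits a random point of that coset \cite{OSB,LLBS}. The density of $\Lambda$ measures how much of the signal space is spent on confusing Eve. The design problem is to find, among lattices of a given density, the one that leaks the least.

Leakage is a nonlinear functional of a periodized Gaussian and has no closed form. Lattices are therefore usually compared through a surrogate, such as the secrecy gain \cite{OSB} or the flatness factor \cite{LLBS}. Both are given by the theta series, and the latter bounds $I(M;Z)$ from above. Minimizing an upper bound, however, does not identify the minimizer of $I(M;Z)$.

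Pathegama and Barg \cite{PB} obtained exact optimality results in the discrete setting with a noiseless main channel. They wrote R\'enyi leakage of order $2$ (and of order $\infty$ for symmetric channels) in terms of a pair energy, which {\em universally optimal} (UO) codes minimize by definition. They left open whether optimality holds for Shannon information and other orders, where no such representation is available. They also suggested that UO lattices should give universal secrecy guarantees on Gaussian channels.

In this work we prove such a guarantee in the plane, that is, for one complex channel symbol. Let $\rho_{\Lambda,\sigma}$ be the Gaussian density of variance $\sigma^2$, periodized over $\Lambda$ and normalized to have mean $1$. Let $H$ be a hexagonal lattice with the same volume as the lattice $\Lambda\subset\R^2$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
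 \int_{\R^2/H}\Phi(\rho_{H,\sigma})\;\le\;\int_{\R^2/\Lambda}\Phi(\rho_{\Lambda,\sigma})
\end{equation}
for {\em every} $\sigma>0$ and {\em every} convex function $\Phi$, and it determines the cases of equality. Thus the best planar lattice depends neither on Eve's noise level nor on the $f$-divergence used to measure secrecy. We also show that this property does not follow from universal optimality: at small noise levels no lattice in $\R^8$ has it, although $E_8$ is UO.

The closest earlier results concern the two extreme values of $\rho_{\Lambda,\sigma}$. Montgomery \cite{Mont} proved that $H$ minimizes the theta series among planar lattices. This amounts to minimizing $\max\rho_{\Lambda,\sigma}$, and it settles the orders $2$ and $\infty$. B\'etermin, Faulhuber, and Steinerberger \cite{BFS} proved that $H$ maximizes $\min\rho_{\Lambda,\sigma}$. Both inequalities follow from \eqref{eq:intro}, and our proof uses neither. Montgomery's theorem has recently been extended to nonlattice configurations \cite{OAI,FP}, again for pair energies. Extremal problems for these kernels were also studied by Baernstein \cite{Baer}; comparison through all convex integral means is the usual viewpoint of his symmetrization theory, and we claim no novelty for the question in that form. To our knowledge, \eqref{eq:intro} was not known even in the Shannon case $\Phi(\xi)=\xi\log\xi$.

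As in \cite{Mont,BFS}, we deform the lattice by sliding its rows. Those works control the deformation by explicit estimates of theta series. Here we express the derivative of the leakage as an integral over a family of closed plane curves, and we obtain its sign by showing that these curves have no self-intersections. The last step is a count of zeros in the tradition of Sturm and P\'olya \cite{Polya,Ang}.

\section{Preliminaries}

\subsection{Lattices and channels}

All lattices have full rank, and $\vol(\Lambda)$ is the volume of $\R^d/\Lambda$. For $x\in\R$ and $y>0$ put
\[
 \Lambda(x,y)=\Z(1,0)+\Z(x,y).
\]
Every planar lattice is similar, possibly by a reflection, to some $\Lambda(x,y)$ with $0\le x\le\frac12$ and $x^2+y^2\ge1$. It is {\em hexagonal} if it is similar to $\Lambda(\frac12,\frac{\sqrt3}2)$.

We use the mod-lattice Gaussian channel of \cite{FTC,LLBS}. As in \cite{PB}, Bob's channel is noiseless, so every coset may carry a message, and $M$ is uniform on $\R^d/\Lambda$. (Finite message sets are treated in Sec.~\ref{sec:other}.) Fix a shaping sublattice $\Lambda_S\subseteq\Lambda$. Alice chooses $X$ uniformly among the points of $\R^d/\Lambda_S$ that reduce to $M$, and Eve observes
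\[
 Z=X+N \bmod \Lambda_S,\qquad N\sim\mathcal N(0,\sigma^2 I_d).
\]
Let $\gamma_\sigma$ be the density of $N$. Given $M=m$, the density of $Z$ with respect to the uniform distribution is $\rho_{\Lambda,\sigma}(z-m)$, where
\[
 \rho_{\Lambda,\sigma}(z)=\vol(\Lambda)\sum_{\lambda\in\Lambda}\gamma_\sigma(z-\lambda).
\]
In particular, $Z$ is uniform and the choice of $\Lambda_S$ does not affect the leakage. Up to the factor $\vol(\Lambda)$, the function $\rho_{\Lambda,\sigma}$ is the heat kernel of $\R^d/\Lambda$. We drop subscripts when no confusion can arise, and write $\av{\cdot}$ for the average over $\R^d/\Lambda$.

\subsection{UO lattices and theta functions}

The function $\rho$ is positive, even, and real analytic, with $\av\rho=1$. All its Fourier coefficients are positive, so it is nonconstant and largest at the origin. Together with $\gamma_\sigma\ast\gamma_\sigma=\gamma_{\sqrt2\sigma}$, this gives
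\begin{equation}\label{eq:energy}
 \av{\rho_{\Lambda,\sigma}^2}=\rho_{\Lambda,\sqrt2\sigma}(0)=\max\rho_{\Lambda,\sqrt2\sigma}.
\end{equation}
Up to constants, the middle term is a Gaussian pair energy of $\Lambda$. A lattice is UO if it minimizes all such energies among configurations of the same density \cite{CK}. This holds for $E_8$ and the Leech lattice \cite{CKMRV}, and for the hexagonal lattice \cite{OAI}.

In one variable, for $t>0$, let
\[
 g_t(s)=\frac{e^{-s^2/2t}}{\sqrt{2\pi t}},\qquad \theta_t(s)=\sum_{m\in\Z}g_t(s+m).
\]
On $\R/\Z$ we have $\theta_t\ast\theta_{t'}=\theta_{t+t'}$. With $\kappa=e^{-2\pi^2t}$, Jacobi's product formula reads
\[
 \theta_t(s)=\prod_{k\ge1}(1-\kappa^{2k})(1+2\kappa^{2k-1}\cos2\pi s+\kappa^{4k-2}).
\]
Hence $\theta_t(s)$ is a strictly increasing function of $\cos2\pi s$. It follows that $K_t(s,\delta):=\theta_t(s-\delta)-\theta_t(s+\delta)$ satisfies
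\begin{equation}\label{eq:K}
 \sgn K_t(s,\delta)=\sgn\sin2\pi s\qquad(0<\delta<\tfrac12).
\end{equation}

\subsection{Measures of secrecy}

Let $\Phi:(0,\infty)\to\R$ be convex. The associated $f$-divergence between $P_{MZ}$ and $P_MP_Z$ is
\[
 L_\Phi(\Lambda,\sigma)=\av{\Phi(\rho_{\Lambda,\sigma})};
\]
we do not insist on the normalization $\Phi(1)=0$. The choice $\Phi(\xi)=\xi\log\xi$ gives $I_1(\Lambda,\sigma):=I(M;Z)$, and $\Phi(\xi)=\frac12|\xi-1|$ gives total variation. For $\alpha\in(0,1)\cup(1,\infty)$ let
\[
 I_\alpha(\Lambda,\sigma)=\frac{\log\av{\rho^\alpha}}{\alpha-1},\qquad
 I_\infty(\Lambda,\sigma)=\log\max\rho .
\]
Both marginals are uniform, and averaging $\rho(z-m)^\alpha$ over either variable gives the constant $\av{\rho^\alpha}$. Therefore $I_\alpha$ is the common value of the R\'enyi, Sibson, and Arimoto mutual informations, with the arguments in either order, just as for the symmetric channel in \cite{PB}. The local differential privacy parameter of the channel from $M$ to $Z$ is $\log(\max\rho/\min\rho)$. All these quantities are unchanged by isometries of $\Lambda$ and by scaling $\Lambda$ and $\sigma$ together.

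The basic measures are the hockey-stick divergences
\[
 E_\tau(\Lambda)=\av{(\rho_{\Lambda,\sigma}-\tau)_+},\qquad\tau>0.
\]
On a compact subinterval of $(0,\infty)$, a convex $\Phi$ is an affine function plus a mixture of the functions $(\xi-\tau)_+$, the mixing measure being $\Phi''\ge0$. Since $\av\rho=1$, we obtain
\begin{equation}\label{eq:mix}
 L_\Phi(\Lambda)-L_\Phi(\Lambda')=\int\big(E_\tau(\Lambda)-E_\tau(\Lambda')\big)\,\Phi''(d\tau).
\end{equation}
For fixed $\sigma$ and lattices of equal volume, write $\Lambda'\preceq\Lambda$ if $E_\tau(\Lambda')\le E_\tau(\Lambda)$ for all $\tau>0$. By \eqref{eq:mix}, this means that $L_\Phi(\Lambda')\le L_\Phi(\Lambda)$ for all convex $\Phi$, or that $\rho_{\Lambda'}$ is majorized by $\rho_\Lambda$.

\section{Eavesdropper's channel with planar Gaussian noise}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Lambda\subset\R^2$ be a lattice, and let $H$ be a hexagonal lattice of the same volume. For every $\sigma>0$ and every convex $\Phi:(0,\infty)\to\R$,
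\[
 L_\Phi(H,\sigma)\le L_\Phi(\Lambda,\sigma).
\]
Equality holds if and only if $\Lambda$ is hexagonal or $\Phi$ is affine on the range of $\rho_{\Lambda,\sigma}$.
\end{theorem}

\begin{corollary}\label{cor:orders}
For every $\sigma>0$, among planar lattices of a given volume, the hexagonal lattice is, up to isometry, the unique minimizer of each of the following: $I_\alpha$ for any $\alpha\in(0,\infty]$, including Shannon information; total variation; and the local differential privacy parameter.
\end{corollary}

\begin{proof}
For finite $\alpha$, apply the theorem to $-\xi^\alpha$, $\xi\log\xi$, or $\xi^\alpha$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. The case $\alpha=\infty$ follows from $\alpha=2$ by \eqref{eq:energy}. For total variation, note that $1$ is interior to the range of $\rho_\Lambda$. Finally, the choice $\Phi(\xi)=(\min\rho_\Lambda-\xi)_+$ gives $\min\rho_H\ge\min\rho_\Lambda$. Combined with the case $\alpha=\infty$, this proves the last claim.
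\end{proof}

Theorem~\ref{thm:main} rests on a monotonicity property. Consider the lattice triangle with vertices $(0,0)$, $(1,0)$, $(x,y)$, and slide its apex horizontally toward the symmetric position $x=\frac12$. No leakage measure increases as long as the angle at the apex is not obtuse, which is the condition $x(1-x)\le y^2$.

\begin{theorem}\label{thm:shear}
Let $\sigma,y>0$ and $0\le x_0<x_1\le\frac12$, with $x_1(1-x_1)\le y^2$. Put $\Lambda_i=\Lambda(x_i,y)$. Then $\Lambda_1\preceq\Lambda_0$. Moreover, $L_\Phi(\Lambda_1)<L_\Phi(\Lambda_0)$ for every convex $\Phi$ that is not affine on the range of $\rho_{\Lambda_0}$.
\end{theorem}

Fix $\sigma$ and $y$, and set $t=\sigma^2$ and $A=t/y^2$. Summing over the lattice row by row, we find
\begin{equation}\label{eq:F}
\begin{split}
 F(u,v)&:=\rho_{\Lambda(x,y),\sigma}(u,yv)\\
 &\phantom{:}=\sum_{n\in\Z}g_A(v-n)\,\theta_t(u-nx).
\end{split}
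\end{equation}
The dependence of $F$ on $x$ is suppressed, and the subscripts in $F_u,F_v,F_{uv}$ denote partial derivatives. We have
\[
 F(u+1,v)=F(u+x,v+1)=F(-u,-v)=F(u,v),
\]
and the square $[0,1)^2$ is a fundamental domain for every $x$. For each $v\in\R$, define a closed curve in the $(\xi,\eta)$-plane by
\[
 \Gamma_v:\R/\Z\to\R^2,\qquad\Gamma_v(u)=\big(F(u,v),F_v(u,v)\big).
\]

The proof of Theorem~\ref{thm:shear} is organized as follows. Lemma~\ref{lem:der} writes the derivative of $E_\tau$ in terms of integrals along the curves $\Gamma_v$. A self-intersection of $\Gamma_v$ is a multiple zero of a function of the form $v\mapsto F(u,v)-F(u',v)$. Lemmas~\ref{lem:sign} and~\ref{lem:count} bound the number of zeros of this function from below and from above. The two bounds agree, which excludes multiple zeros (Lemma~\ref{lem:jordan}).

\begin{lemma}\label{lem:der}
For each $\tau>0$, the function $x\mapsto E_\tau(\Lambda(x,y))$ is continuously differentiable, and
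\[
 \frac{d}{dx}E_\tau(\Lambda(x,y))=-A\int_0^1W(v)\,dv,
\]
where $W(v)=\int_0^1\mathbf 1\{F(u,v)>\tau\}\,F_{uv}(u,v)\,du$.
\end{lemma}

\begin{proof}
For every $x$, the set $\{F=\tau\}$ has measure zero, because $F$ is real analytic and nonconstant. By dominated convergence, the derivative exists, equals
\[
 \int_0^1\!\!\int_0^1\mathbf 1\{F>\tau\}\,\partial_xF\,du\,dv,
\]
and is continuous in $x$. From
\[
 n\,g_A(v-n)=A\,g_A'(v-n)+v\,g_A(v-n)
\]
and \eqref{eq:F} we get $\partial_xF=-AF_{uv}-vF_u$. The second term contributes nothing, since $\mathbf 1\{F>\tau\}F_u$ is the $u$-derivative of the periodic Lipschitz function $(F-\tau)_+$.
\end{proof}

Any two distinct points of $\R/\Z$ can be written as $s-\delta$ and $s+\delta$ with $s\in\R$ and $0<\delta<\frac12$. For such $s$ and $\delta$, put
\begin{equation}\label{eq:D}
\begin{split}
 D(v)&=F(s-\delta,v)-F(s+\delta,v)\\
 &=\sum_{n\in\Z}K_t(s-nx,\delta)\,g_A(v-n).
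\end{split}
\end{equation}

\begin{lemma}\label{lem:sign}
Suppose that $0<x<\frac12$ and $x(1-x)<y^2$. Let
\[
 z_1=s+(1-x)v,\qquad z_2=s-xv.
\]
If $\sin2\pi z_1$ and $\sin2\pi z_2$ are both positive, then $D(v)>0$. If both are negative, then $D(v)<0$.
\end{lemma}

\begin{proof}
We split the noise into independent components along the three sides of the lattice triangle; this is Selling's decomposition, see \cite{CS6}. Set
\[
 a=(1-x)A,\quad b=xA,\quad c=t-x(1-x)A .
\]
These numbers are positive by assumption, and they satisfy $a+b=A$ and $ab/A+c=t$. Completing the square gives
\[
 g_a(w_1)g_b(w_2)=g_A(w_1-w_2)\,g_{ab/A}\big(xw_1+(1-x)w_2\big).
\]
Take $w_1=u+(1-x)v+m-n$ and $w_2=u-xv+m$, and sum over $m,n\in\Z$. We obtain
\begin{multline*}
 \theta_a\big(u+(1-x)v\big)\,\theta_b(u-xv)\\
 =\sum_n g_A(v-n)\,\theta_{ab/A}(u-nx).
\end{multline*}
Convolution with $\theta_c$ in the variable $u$ turns the right-hand side into $F(u,v)$. Hence, with $Q(r)=\theta_a(z_1-r)\theta_b(z_2-r)$,
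\[
 F(s\mp\delta,v)=\int_{-1/2}^{1/2}Q(r)\,\theta_c(r\mp\delta)\,dr.
\]
Since $K_c(r,\delta)$ is odd in $r$, it follows that
\[
 D(v)=\int_0^{1/2}\big(Q(r)-Q(-r)\big)K_c(r,\delta)\,dr .
\]
Let $0<r<\frac12$. Then $K_c(r,\delta)>0$ by \eqref{eq:K}. If both sines are positive, \eqref{eq:K} also gives $\theta_a(z_1-r)>\theta_a(z_1+r)$ and $\theta_b(z_2-r)>\theta_b(z_2+r)$, so $Q(r)>Q(-r)$. If both are negative, these three inequalities are reversed.
\end{proof}

The upper bound is a form of the classical variation diminishing property of the heat equation \cite{Polya,Ang}. Since multiplicities are essential here, we include a proof.

\begin{lemma}\label{lem:count}
Let $x=p/q$ with positive integers $p,q$, let $s\in\R$, and let $(d_n)$ be a $q$-periodic real sequence with $\sgn d_n=\sgn\sin2\pi(s-nx)$. For $B>0$, consider the $q$-periodic function
\[
 G_B(v)=\sum_{n\in\Z}d_n\,g_B(v-n).
\]
If $G_B\not\equiv0$, then it has at most $2p$ zeros per period, counted with multiplicity.
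\end{lemma}

\begin{proof}
Being real analytic, $G_B$ has finitely many zeros per period, each of finite multiplicity.

We first show that the number $k$ of sign changes per period is at most $2p$. Suppose $k>0$. There is a $q$-periodic set with $k$ points per period on which $G_B$ alternates in sign, and on this set $|G_B|\ge\beta$ for some $\beta>0$. Let $G^{(J)}$ be the part of the sum with $|n|\le J$. Since $(d_n)$ is bounded, there is a $J_0$, independent of $J$, such that $|G_B-G^{(J)}|<\beta$ for $|v|\le J-J_0$. Thus $G^{(J)}$ has at least $2Jk/q-O(1)$ real zeros.

On the other hand,
\[
 G^{(J)}(v)=g_B(v)\sum_{|n|\le J}d_n\,e^{-n^2/2B}\,w^n,\qquad w=e^{v/B}.
\]
By Descartes' rule of signs, the number of its real zeros is at most the number of sign changes of $d_{-J},\dots,d_J$. This in turn is at most the number of zeros of $r\mapsto\sin2\pi(s-rx)$ in $[-J,J]$, which does not exceed $4Jx+1$. Letting $J\to\infty$ gives $k\le2qx=2p$.

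Now let $v_*$ be a zero of $G_B$ of multiplicity $m$. We have $\partial_BG_B=\frac12\partial_v^2G_B$. For fixed $r$ and $\epsilon\to0$, Taylor's formula therefore gives
\begin{align*}
 &G_{B-\epsilon^2}(v_*+\epsilon r)\\
 &\quad=\sum_{2i+j\le m}\frac{(-\epsilon^2/2)^i(\epsilon r)^j}{i!\,j!}\,
   \partial_v^{2i+j}G_B(v_*)+O(\epsilon^{m+1})\\
 &\quad=\frac{\partial_v^mG_B(v_*)}{m!}\,\epsilon^m\,\mathrm{He}_m(r)+O(\epsilon^{m+1}).
\end{align*}
Here $\mathrm{He}_m$ is the Hermite polynomial of degree $m$, which has $m$ simple real zeros. Hence, for small $\epsilon>0$, the function $G_{B-\epsilon^2}$ changes sign at least $m$ times within distance $O(\epsilon)$ of $v_*$. Choose $\epsilon$ small enough for all the zeros in one period, with these neighborhoods disjoint. The sum of the multiplicities is then at most the number of sign changes of $G_{B-\epsilon^2}$ per period, which is at most $2p$ by the first part.
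\end{proof}

\begin{lemma}\label{lem:jordan}
Let $x\in(0,\frac12)$ be rational, with $x(1-x)<y^2$. Then for every $v\in\R$, the curve $\Gamma_v$ is a positively oriented Jordan curve.
\end{lemma}

\begin{proof}
Write $x=p/q$ and fix $s$ and $\delta$. By \eqref{eq:K} and \eqref{eq:D}, $D$ is a function $G_A$ of the kind considered in Lemma~\ref{lem:count}. For $j\in\Z$ let
\[
 U_j=\Big\{v:\ \frac j2<s-xv<\frac{j+1}2\Big\}.
\]
These are consecutive open intervals of length $1/(2x)$, listed from right to left, with $U_{j-2p}=U_j+q$. On $U_j$ the sign of $\sin2\pi z_2$ is $(-1)^j$. As $v$ runs over $U_j$, the variable $z_1$ runs over an interval of length $(1-x)/(2x)>\frac12$, so $\sin2\pi z_1$ takes both signs. By Lemma~\ref{lem:sign}, there are points $v_j\in U_j$ with
\[
 (-1)^jD(v_j)>0,
\]
and we may choose them so that $v_{j-2p}=v_j+q$.

Consequently $D$ has a zero in each interval $(v_{j+1},v_j)$, and there are $2p$ such intervals per period. Lemma~\ref{lem:count} now implies that {\em each of them contains exactly one zero, and all zeros of $D$ are simple}. An equality $\Gamma_v(s-\delta)=\Gamma_v(s+\delta)$ would mean that $D(v)=D'(v)=0$. Since $s$ and $\delta$ were arbitrary, every $\Gamma_v$ is injective.

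It remains to find the orientation. The signed area enclosed by $\Gamma_v$ is
\[
 S(v)=-\oint_{\Gamma_v}\eta\,d\xi=-\int_{-1/2}^{1/2}F_v(u,v)F_u(u,v)\,du .
\]
It is continuous in $v$, and it never vanishes, by Green's formula for rectifiable Jordan curves. So it suffices to show that $S(0)>0$.

The function $F(\cdot,0)$ is even, and $F_v(\cdot,0)$ is odd. At $v=0$ we have $z_1=z_2=s$, so Lemma~\ref{lem:sign} shows that $F(\cdot,0)$ is strictly decreasing on $[0,\frac12]$. Next take $s=0$ and any $\delta\in(0,\frac12)$. Then $v_0<0<v_{-1}$, and
\[
 D(v_0)>0,\qquad D(0)=0,\qquad D(v_{-1})<0 .
\]
As $0$ is the only zero in $(v_0,v_{-1})$ and is simple, $D'(0)<0$. But $D'(0)=-2F_v(\delta,0)$. Thus $F_v(\cdot,0)>0$ on $(0,\frac12)$, and
\[
 S(0)=-2\int_0^{1/2}F_v(u,0)F_u(u,0)\,du>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shear}]
Fix $\tau>0$ and a rational $x\in(x_0,x_1)$. Lemma~\ref{lem:jordan} applies to this $x$. Let $\Omega_v$ be the open region bounded by $\Gamma_v$. Choose smooth nondecreasing functions $\psi_k$ equal to $0$ on $(-\infty,\tau]$ and to $1$ on $[\tau+1/k,\infty)$. By dominated convergence and Green's formula,
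\begin{equation}\label{eq:green}
\begin{split}
 W(v)&=\lim_{k\to\infty}\oint_{\Gamma_v}\psi_k(\xi)\,d\eta\\
 &=\lim_{k\to\infty}\iint_{\Omega_v}\psi_k'(\xi)\,d\xi\,d\eta\;\ge\;0 .
\end{split}
\end{equation}
By Lemma~\ref{lem:der}, the derivative of $E_\tau(\Lambda(x,y))$ is nonpositive at the rational points of $(x_0,x_1)$. Being continuous, it is nonpositive on $[x_0,x_1]$. This proves that $\Lambda_1\preceq\Lambda_0$.

For strictness, let $\min\rho_{\Lambda_0}<\tau<\max\rho_{\Lambda_0}$. Choose the rational $x$ so close to $x_0$ that $\min F<\tau<\max F$. The sets
\[
 \{v:\max_uF(u,v)>\tau\},\qquad\{v:\min_uF(u,v)<\tau\}
\]
are open, nonempty, and $1$-periodic. They cover $\R$, because a Jordan curve cannot lie in the line $\xi=\tau$. Hence they intersect, and their intersection meets $[0,1]$ in a set of positive measure.

For $v$ in this intersection, $\Gamma_v$ has points on both sides of the line $\xi=\tau$. So does the connected open set $\Omega_v$, whose boundary is $\Gamma_v$. Therefore $\Omega_v$ contains a small axis-parallel square centered on that line, and \eqref{eq:green} shows that $W(v)$ is at least its side length. The derivative in Lemma~\ref{lem:der} is thus negative at $x$, and $E_\tau(\Lambda_1)<E_\tau(\Lambda_0)$.

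If $\Phi$ is not affine on the range of $\rho_{\Lambda_0}$, then $\Phi''$ gives positive mass to the interval of these $\tau$. Now \eqref{eq:mix} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that every nonhexagonal lattice is similar to some $\Lambda(x,y)$ with
\begin{equation}\label{eq:room}
 0\le x<\tfrac12,\qquad x(1-x)<y^2 .
\end{equation}
Start from a representative with $0\le x\le\frac12$ and $x^2+y^2\ge1$. If $x<\frac12$, then \eqref{eq:room} holds because $y^2\ge\frac34$. Otherwise $x=\frac12$ and $y>\frac{\sqrt3}2$. In this case the vectors $(\pm\frac12,y)$ form a basis, have equal length, and make an angle $\varphi\in(0,\frac\pi3)$. The lattice is thus similar to $\Lambda(\cos\varphi,\sin\varphi)$, and hence to its mirror image $\Lambda(1-\cos\varphi,\sin\varphi)$. These new parameters satisfy $0<x<\frac12$ and $y^2=x(2-x)$, so \eqref{eq:room} holds again.

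Under \eqref{eq:room} we may increase $x$ slightly and apply Theorem~\ref{thm:shear}, with $\sigma$ rescaled by the similarity. The volume does not change. Thus every nonhexagonal lattice $\Lambda$ has a perturbation $\Lambda^+\preceq\Lambda$ such that
\begin{equation}\label{eq:improve}
 L_\Phi(\Lambda^+)<L_\Phi(\Lambda)
\end{equation}
whenever the convex function $\Phi$ is not affine on the range of $\rho_\Lambda$.

Now fix $\Lambda$ and $\sigma$, and let $\mathcal C=\{\Lambda':\Lambda'\preceq\Lambda\}$. This set contains $\Lambda$. It is closed, since each $E_\tau$ is continuous in the lattice. The quantity $\av{\rho_{\Lambda'}^2}$ is bounded on $\mathcal C$, while \eqref{eq:energy} gives
\[
 \av{\rho_{\Lambda'}^2}\ge\vol(\Lambda)\sum_{k\in\Z}\gamma_{\sqrt2\sigma}(k\lambda)
\]
for each nonzero $\lambda\in\Lambda'$. The right-hand side tends to infinity as $\lambda\to0$. Hence the lattices in $\mathcal C$ have minimum distance bounded away from zero, and $\mathcal C$ is compact by Mahler's criterion.

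Let $\Lambda_*$ minimize $\av{\rho^2}$ on $\mathcal C$. If $\Lambda_*$ were not hexagonal, then $\Lambda_*^+$ would belong to $\mathcal C$, and \eqref{eq:improve} with $\Phi(\xi)=\xi^2$ would contradict minimality. Therefore $H\preceq\Lambda$, which is the required inequality.

If $\Lambda$ is not hexagonal and $\Phi$ is not affine on the range of $\rho_\Lambda$, then $L_\Phi(H)\le L_\Phi(\Lambda^+)<L_\Phi(\Lambda)$. If $\Phi$ is affine on that range, then $L_\Phi(\Lambda)=\Phi(1)\le L_\Phi(H)$ by Jensen's inequality, so equality holds. Equality for hexagonal $\Lambda$ follows from isometry invariance.
\end{proof}

\begin{remark}
The lattice $\Lambda^+$ can be taken arbitrarily close to $\Lambda$. Hence, for strictly convex $\Phi$ and for total variation, the hexagonal lattice is also the only {\em local} minimizer among planar lattices of its volume.
\end{remark}

\section{Other channel models and dimensions}\label{sec:other}

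Theorem~\ref{thm:main} carries over to several variants of the model. We begin with finitely many messages, as in nested lattice schemes.

\begin{corollary}
Let $\Lambda_B$ be hexagonal, and let $k=i^2+ij+j^2>1$ with $i,j\in\Z$. For a sublattice $\Lambda\subset\Lambda_B$ of index $k$, let $M$ be uniform on $\Lambda_B/\Lambda$, with the encoder and channel as before. For every $\sigma>0$, the sublattices of index $k$ that minimize $I(M;Z)$ are exactly the hexagonal ones.
\end{corollary}

\begin{proof}
Multiplication by an Eisenstein integer of norm $k$ produces a hexagonal sublattice of index $k$. With respect to the uniform distribution, $Z$ has density $\rho_{\Lambda_B}$, and its conditional density given $M=m$ is $\rho_\Lambda(\cdot-m)$. Hence, as in \cite{FTC},
\[
 I(M;Z)=I_1(\Lambda,\sigma)-I_1(\Lambda_B,\sigma).
\]
The last term is fixed, and Corollary~\ref{cor:orders} applies.
\end{proof}

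Next we remove the reduction modulo $\Lambda_S$ and impose a power constraint. Let $X\sim\mathcal N(0,P I_2)$ and $M=X\bmod\Lambda$, and let Eve observe $Z=X+N\in\R^2$. Given $M$, the signal is a discrete Gaussian on a coset, as in the encoder of \cite{LLBS}. Here $M$ is not exactly uniform, and our statement concerns its equivocation.

\begin{corollary}
For all $P,\sigma>0$, among planar lattices of a given volume, the conditional differential entropy $h(M|Z)$ in this model is maximized exactly by the hexagonal lattices.
\end{corollary}

\begin{proof}
Given $Z$, the vector $X$ is Gaussian with variance $\tilde\sigma^2=P\sigma^2/(P+\sigma^2)$ in each of two independent coordinates. So the conditional density of $M$ is a translate of $\rho_{\Lambda,\tilde\sigma}/\vol(\Lambda)$, and $h(M|Z)=\log\vol(\Lambda)-I_1(\Lambda,\tilde\sigma)$. Apply Corollary~\ref{cor:orders}.
\end{proof}

\begin{remark}
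In the original model, suppose that the noise level is a random variable $\Sigma>0$, independent of the transmission and known to Eve, as with scalar fading. The leakage to $(Z,\Sigma)$ is then $\mathbb E\,L_\Phi(\Lambda,\Sigma)$. By Theorem~\ref{thm:main}, the hexagonal lattice is an optimal planar lattice for every distribution of $\Sigma$.
\end{remark}

Finally, we turn to the UO lattices of higher dimension. For every Gaussian potential, $E_8$ and the Leech lattice are, up to isometry, the unique energy minimizers among lattices of unit volume in their dimensions \cite{CKMRV}. By \eqref{eq:energy}, they minimize the leakage of orders $2$ and $\infty$, which is the direct analog of \cite{PB}. The analog of Theorem~\ref{thm:main}, however, fails for $E_8$. The obstruction is its covering radius, as anticipated in \cite{BFS} for the minimum of $\rho$.

\begin{proposition}\label{prop:E8}
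For all sufficiently small $\sigma$, no lattice of unit volume in $\R^8$ minimizes $L_\Phi(\cdot,\sigma)$ among such lattices for both $\Phi(\xi)=\xi^2$ and $\Phi(\xi)=1/\xi$.
\end{proposition}

\begin{proof}
By the result just quoted, the first function forces the lattice to be $E_8$. Now let $\Lambda$ be any lattice, let $r(z)$ be the distance from $z$ to $\Lambda$, and let $R(\Lambda)=\max_zr(z)$. For $\sigma\le1$,
\[
 1\le\sum_{\lambda\in\Lambda}e^{-(|z-\lambda|^2-r(z)^2)/2\sigma^2}\le C_\Lambda,
\]
where $C_\Lambda$ is the maximum over $z$ of the same sum at $\sigma=1$. It follows that
\[
 \lim_{\sigma\to0}2\sigma^2\log\av{1/\rho_{\Lambda,\sigma}}=R(\Lambda)^2 .
\]
At unit volume, $R(E_8)^2=1$ and $R(A_8^*)^2=\frac{20}{27}\,3^{1/4}<1$ \cite[Ch.~2 and 4]{SPLAG}. So for small $\sigma$, the lattice $A_8^*$ is strictly better than $E_8$ for the second function.
\end{proof}

\section{Discussion and open problems}

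Our optimality results are confined to dimension two. Proposition~\ref{prop:E8} shows that the two directions of the $\chi^2$-divergence can select different lattices in $\R^8$. It does not decide whether $E_8$ or the Leech lattice minimizes Shannon leakage at every noise level, and this remains open.

Within the plane, we have compared lattices only. It is natural to ask whether \eqref{eq:intro}, with integrals replaced by averages, holds against all periodic configurations of the same density. The case $\Phi(\xi)=\xi^2$ follows from \cite{OAI}. Our argument depends on the factorization in Lemma~\ref{lem:sign}, which uses the lattice structure.

Another question concerns noise whose density is a completely monotonic function of the squared norm, as arises when Eve does not know the random level $\Sigma$. Lemma~\ref{lem:sign} is preserved under mixtures of Gaussians, but the proof of Lemma~\ref{lem:count} is not. An extension to such mixtures would make the hexagonal lattice optimal among planar lattices for all these noise laws and all convex leakage measures at once.

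\begin{thebibliography}{99}

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1355--1387, 1975.

\bibitem{OSB} F.~Oggier, P.~Sol\'e, and J.-C. Belfiore, ``Lattice codes for the wiretap Gaussian channel: Construction and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp. 5690--5708, 2016.

\bibitem{LLBS} C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp. 6399--6416, 2014.

\bibitem{PB} M.~Pathegama and A.~Barg, ``Universally optimal (wiretap) codes,'' arXiv:2608.09040, 2026.

\bibitem{Mont} H.~L. Montgomery, ``Minimal theta functions,'' \emph{Glasgow Math. J.}, vol.~30, no.~1, pp. 75--85, 1988.

\bibitem{BFS} L.~B\'etermin, M.~Faulhuber, and S.~Steinerberger, ``A variational principle for Gaussian lattice sums,'' arXiv:2110.06008, 2021.

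\bibitem{OAI} OpenAI, ``Universal optimality of the triangular lattice,'' preprint, Sept. 2026, \url{github.com/openai/math}.

\bibitem{FP} M.~Faulhuber and P.~Petersen, ``Uniqueness of the hexagonal lattice's universal optimality,'' arXiv:2611.06278, 2026.

\bibitem{Baer} A.~Baernstein II, ``A minimum problem for heat kernels of flat tori,'' in \emph{Extremal Riemann Surfaces}, Contemp. Math., vol. 201. AMS, 1997, pp. 227--243.

\bibitem{Polya} G.~P\'olya, ``Qualitatives \"uber W\"armeausgleich,'' \emph{Z. Angew. Math. Mech.}, vol.~13, pp. 125--128, 1933.

\bibitem{Ang} S.~Angenent, ``The zero set of a solution of a parabolic equation,'' \emph{J. Reine Angew. Math.}, vol. 390, pp. 79--96, 1988.

\bibitem{FTC} G.~D. Forney, Jr., M.~D. Trott, and S.-Y. Chung, ``Sphere-bound-achieving coset codes and multilevel coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~3, pp. 820--850, 2000.

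\bibitem{CK} H.~Cohn and A.~Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, no.~1, pp. 99--148, 2007.

\bibitem{CKMRV} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko, and M.~Viazovska, ``Universal optimality of the $E_8$ and Leech lattices and interpolation formulas,'' \emph{Ann. of Math.}, vol. 196, no.~3, pp. 983--1082, 2022.

\bibitem{CS6} J.~H. Conway and N.~J.~A. Sloane, ``Low-dimensional lattices. VI. Voronoi reduction of three-dimensional lattices,'' \emph{Proc. Roy. Soc. London Ser. A}, vol. 436, pp. 55--68, 1992.

\bibitem{SPLAG} J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. Springer, 1999.

\end{thebibliography}

\end{document}
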